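\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Queue Length Regret Below the Square Root\\ for Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of a queue over $N$ arbitrarily varying channels with bandit feedback. Krishnakumar and Sinha bounded the queue length regret over $T$ slots by $\tilde O(\sqrt N T^{3/4})$. Lee and Kim improved this to $\tilde O(\sqrt{NP})$, where $P\le T$ is the scheduler's own longest busy period. However, $P$ can equal $T$ even when some channel would keep the queue empty. We give a policy that retains the $\tilde O(\sqrt{NP})$ bound and, at the same time, has regret
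$\tilde O\big(N(1+b)+\min\{NL,(N^3LP)^{1/4}\}\big)$
whenever the backlog under some fixed channel never stays above $b$ for more than $L$ consecutive slots. The policy knows neither this channel nor $b$, $L$ or $T$. It needs no spare capacity, and the bound holds with high probability against adaptive adversaries. For every fixed $N$, we prove a lower bound that matches in $b$, $L$ and $T$ up to logarithms. In particular, the minimax regret is $\tilde\Theta(\min\{L,(LT)^{1/4}\})$ when some channel has busy periods of length at most $L$, for $1\le L\le T$. Our main tool is a bandit algorithm that competes with one arm over the whole horizon and with the other arms over short windows.
\end{abstract}

\section{Introduction}
A transmitter that learns the quality of its channels by using them pays for its mistakes in backlog. This cost is well studied when arrivals and rates are i.i.d.\ and the best channel has spare capacity \cite{krishnasamy,stahlbuhk,freund}. Adversarial dynamics have been treated under window constraints with an observable network state \cite{liang}, and under bandit feedback with spare capacity \cite{huang}. Krishnakumar and Sinha \cite{ks} removed the assumptions on the arrivals. They bounded the \emph{queue length regret} by the largest regret of a Multi-Armed Bandit (MAB) policy over all sub-intervals, and obtained $\tilde O(\sqrt N T^{3/4})$ with high probability \cite[Theorem 2 and its corollary]{ks}. The best bound we know of is $\tilde O(\sqrt{NP})$, due to Lee and Kim \cite{lee}, where $P$ is the longest busy period of their policy. Up to logarithms, it matches the worst-case lower bound $\Omega(\sqrt{NT})$ of \cite{ks}.

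That lower bound uses an overloaded queue. It leaves open what is possible when some channel can carry the traffic. A bound in terms of $P$ does not settle this, because without spare capacity one wasted slot may never be recovered. For example, let one unit arrive in each slot, and let one unknown channel have rate one and the others rate zero. A wrong first choice already gives $P=T$. We therefore measure an instance by the backlog of the \emph{benchmark} channels. Our contributions are as follows.

\begin{enumerate}
\item We give one policy whose regret on every instance is
\[
\tilde O\Big(\min\big\{\sqrt{NP},\ N(1+b)+(N^3LP)^{1/4},\ N(1+b+L)\big\}\Big)
\]
for every pair $(b,L)$ such that some channel's backlog never stays above $b$ for more than $L$ slots (Theorem \ref{main}). The regret is still measured against all channels. For fixed $N$ and busy periods of length $\sqrt T$, the bound is $\tilde O(T^{3/8})$. If some channel has bounded backlog, it is polylogarithmic in $T$.
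\item We prove that the resulting dependence on $b$, $L$ and $T$ is optimal up to logarithms, and that the exponent $3/4$ of $N$ cannot be lowered. We also show that every policy that ignores the arrivals and the queue, as the policy of \cite{ks} does, has regret $\Omega(\sqrt{NT})$ even for $b=L=0$ (Theorem \ref{lower}).
\item We construct an \emph{anchored} MAB algorithm (Theorem \ref{anchor}), on which the scheduler is built. When a channel with short busy periods is known in advance, it gives the rate $\tilde\Theta(\min\{L,\sqrt N(LT)^{1/4}\})$, which is tight in $N$ as well (Corollary \ref{known}).
\end{enumerate}

\section{Problem Formulation}
We use the model of \cite{ks}, with $N\ge2$ channels. In slot $t$, an amount $A(t)\ge0$ of data arrives and channel $i$ offers rate $S_i(t)\in[0,1]$. The policy $\pi$ selects a channel $J_t$, and
\[
Q^\pi(t)=\big(Q^\pi(t-1)+A(t)-S_{J_t}(t)\big)^+,\qquad Q^\pi(0)=0 .
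\]
``Time $t$'' means the end of slot $t$. We write $\sum_{(s,t]}$ for a sum over the slots $s+1,\dots,t$, and omit the slot index inside such sums.

\paragraph*{Assumption} The adversary may be adaptive. It chooses $A(t)$ and all $S_i(t)$ with knowledge of the past, but not of the random draw of $J_t$. Arrivals may be unbounded, and the queue need not be stable.

\paragraph*{Feedback model} At time $t$, the policy observes $A(t)$ and $S_{J_t}(t)$. Our policy uses the rate only if $Q^\pi(t)>0$, so it needs no dummy packets. Our lower bounds allow them.

\subsection*{Performance metric: Queue Length Regret}
Let $Q^i(t)$ be the queue length obtained by always using channel $i$ on the realized arrivals and rates. As in \cite{ks}, the regret is
\[
R^\pi_Q(T)=\max_{t\in[T]}\max_{i\in[N]}\big(Q^\pi(t)-Q^i(t)\big).
\]
The quantity $(Q^\pi-Q^i)^+$ grows by at most one per slot, and $Q^\pi(1)=Q^{J_1}(1)$. Hence $0\le R^\pi_Q(T)\le T$.

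For $b\ge0$, let $L_i(b)$ be the largest number of consecutive slots $t\in[T]$ with $Q^i(t)>b$. Thus $L_i(0)$ is the longest busy period of channel $i$, and $L_i(b)=0$ says that its peak backlog is at most $b$. Let $P$ be the largest number of consecutive slots $t\in[T]$ with $Q^\pi(t)>0$. Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reference & Adversary & Regret, up to logarithms & Policy\\
\midrule
\cite{ks} & Oblivious & $\sqrt N T^{3/4}$ & Queue-independent\\
\cite{lee} & Oblivious & $\sqrt{NP}$ & Queue-dependent\\
\textbf{This work} & Adaptive & $\min\{\sqrt{NP},\,N(1+b)+(N^3LP)^{1/4},\,N(1+b+L)\}$ & Queue-dependent\\
\bottomrule
\end{tabular}
\caption{High-probability bounds on $R_Q^\pi(T)$. The last row holds for all $i$ and $b$ at once, with $L=L_i(b)$.}
\label{tab}
\end{table}

\section{An Online Scheduling Algorithm}\label{sched}
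Suppose that channel $j$ empties its queue every $L$ slots. Then it is enough to have small regret against $j$ over long intervals, and against the other channels over windows of length $L$. The scheduler does not know $j$, so it tries the channels in order. A lasting rise in its own backlog shows that the current guess is wrong. A large rise also rules out the next several guesses, which keeps the cost per discarded channel small.

\paragraph*{Two subroutines} An \emph{anchored learner} takes an anchor channel $j$, a scale $\rho$, a block length $\ell$, a horizon $H$ and a confidence parameter $\Lambda$. The \emph{rank} of channel $i$ is $k=1+((i-j)\bmod N)$. In each slot, the learner selects a channel and then reports a \emph{virtual service} $Y(t)$. A run started at time $\sigma$ is \emph{valid} if, for all times $\sigma\le s\le t$ of the run,
\begin{itemize}
\item[(A1)] $\sum_{(\sigma,t]}(Y-S_J)\le 2\rho+N\rho(t-\sigma)/H$;
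\item[(A2)] $\sum_{(\sigma,t]}(S_j-Y)\le\rho$;
\item[(A3)] if $i$ has rank $k\ge2$ and $t-s\le2\ell$, then $\sum_{(s,t]}(S_i-Y)\le k\rho$ or $\sum_{(\sigma,t]}(S_i-Y)\le0$.
\end{itemize}
The second alternative in (A3) lets the learner neglect a channel that has fallen behind. Corollary \ref{inst} in Section \ref{mab} supplies a learner for which each run in Algorithm \ref{alg1} is invalid with conditional probability at most $2NHe^{-\Lambda}$.

We also use Exp3.P \cite{auer}. When tuned for horizon $H$ and confidence $\delta'$, it satisfies $\max_i\sum_{(0,H]}(S_i-S_J)\le5.15\sqrt{NH\ln(N/\delta')}$ with probability at least $1-\delta'$ against any adaptive adversary \cite[Section 3.2]{bubeck}. (If this bound exceeds $H$, any policy may be used.) We take $\delta'=Ne^{-\Lambda}$, and call a run valid if its regret on each of its prefixes is at most $6\sqrt{NH\Lambda}$. Padding each prefix with zero rates shows that a run is invalid with conditional probability at most $NHe^{-\Lambda}$.

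Algorithm \ref{alg1} combines the two subroutines. The ideas of treating each busy period separately and of falling back on a standard bandit policy within it come from \cite{stahlbuhk,lee}.

\begin{algorithm}[h]
\caption{\textsc{Scheduling with a Moving Anchor}}\label{alg1}
\begin{algorithmic}[1]
\Statex \textbf{Parameter:} $\delta\in(0,1)$. Below, $t$ is the current time. Whenever $Q^\pi(t)=0$, restart from line 1.
\State $C\gets0$
\For{$H=1,2,4,\dots$} \Comment{an \emph{epoch}, cut off after $H$ slots}
 \State $\Lambda\gets\ln(6N(t+1)^4/\delta)$, \ $\rho\gets48\Lambda$
 \While{$\rho\le\sqrt{H\Lambda/N}$} \Comment{a \emph{stage}}
  \State $\ell\gets\big\lfloor\max\{\rho,\ N\rho^4/(2^{14}\Lambda^4H)\}\big\rfloor$
  \State $j\gets1$, \ $U\gets Q^\pi(t)$, \ $M\gets C$, \ and then $C\gets C+22N\rho$
  \While{$j\le N$} \Comment{a \emph{phase}}
   \State Start a fresh anchored learner with parameters $(j,\rho,\ell,H,\Lambda)$
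   \Repeat
    \State Run it for a \emph{block} of $\ell$ slots, setting $U\gets U+A(t)-Y(t)$ after each slot
    \State Let $m$ be the smallest of these $\ell$ values of $U$
   \Until{$m\ge M+8\rho$}
   \State $j\gets j+\lfloor(m-M)/(8\rho)\rfloor$, \ and then $M\gets m$
  \EndWhile
  \State $\rho\gets2\rho$
 \EndWhile
 \State $C\gets C+6\sqrt{NH\Lambda}$; run a fresh copy of Exp3.P for the rest of the epoch
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $\pi$ be Algorithm \ref{alg1}, and put $\Lambda_T=\ln(6NT^4/\delta)$. Against any adaptive adversary, with probability at least $1-\delta$, the following holds for all $T\ge1$, $i\in[N]$ and $b\ge0$, with $L=L_i(b)$:
\[
R^\pi_Q(T)\le10^4\min\Big\{\sqrt{NP\Lambda_T},\ \ \Lambda_T\Big(N(b+\Lambda_T)+\min\big\{NL,\ (N^3LP)^{1/4}\big\}\Big)\Big\}.
\]
\end{theorem}

The proof rests on two deterministic lemmas. Assume for now that all runs are valid. Within a stage, we call $U(t)$ the virtual queue and $M$ the \emph{mark}, and we define the gap $G_i(t)=U(t)-Q^i(t)\le U(t)$. Since $Q^i(t)\ge Q^i(s)+\sum_{(s,t]}(A-S_i)$, we have $G_i(t)\le G_i(s)+\sum_{(s,t]}(S_i-Y)$.

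Consider a phase that starts at time $\sigma$ with anchor $j$ and mark $M$, and a channel $i$ of rank $k\ge2$. For times $s\le t$ in this phase, (A2) and (A3) give
\begin{align}
G_j(t)&\le G_j(\sigma)+\rho,\label{g1}\\
G_i(t)&\le\max\{G_i(\sigma),\,G_i(s)+k\rho\}\qquad\text{if }t-s\le2\ell.\label{g2}
\end{align}
If $t$ is in the first block, use \eqref{g2} with $s=\sigma$. Otherwise the preceding block did not end the phase, so it contains a time $s$ with $U(s)<M+8\rho$. In both cases,
\begin{equation}\label{g3}
G_i(t)\le\max\{G_i(\sigma),\,M+8\rho\}+k\rho .
\end{equation}
If the phase ends at time $\sigma'$ with new mark $M'$, let $s$ be the time in its last block with $U(s)=M'$. Then \eqref{g2} gives
\begin{equation}\label{g4}
G_i(\sigma')\le\max\{G_i(\sigma),\,M'+k\rho\}.
\end{equation}

\begin{lemma}\label{cert}
For all $i$ and $t$, the difference $Q^\pi(t)-Q^i(t)$ is at most the value of $C$ during slot $t$.
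\end{lemma}
\begin{IEEEproof}
The claim is trivial if $Q^\pi(t)=0$. Within a busy period, we argue by induction over the stages and Exp3.P runs. Suppose that one of them starts at time $\tau$, and that $Q^\pi(\tau)-Q^i(\tau)\le C_0$, where $C_0$ is the value of $C$ before it is increased. While the queue is nonempty, $Q^\pi(t)=Q^\pi(\tau)+\sum_{(\tau,t]}(A-S_J)$. For Exp3.P, the claim thus follows from validity.

Now consider a stage. When the anchor advances by $d\ge1$, the mark rises by less than $8\rho(d+1)\le16\rho d$. Hence, in a phase with anchor $j\le N$,
\[
M+8\rho\le C_0+16\rho(j-1)+8\rho\le C_0+16N\rho .
\]
Channel $i$ is the anchor in at most one phase. Apply \eqref{g1} to that phase and \eqref{g4} to the others. This shows that $G_i\le C_0+17N\rho+\rho$ at the start of every phase. By \eqref{g1} and \eqref{g3}, $G_i\le C_0+19N\rho$ throughout the stage. The stage has at most $N$ phases and at most $H$ slots, so (A1) gives $Q^\pi(t)-U(t)=\sum_{(\tau,t]}(Y-S_J)\le3N\rho$. Therefore $Q^\pi(t)-Q^i(t)\le C_0+22N\rho$.
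\end{IEEEproof}

\begin{lemma}\label{stop}
In a stage with $\rho\ge b$ and $\ell>L_i(b)$, the anchor index does not exceed $i$ up to time $T$.
\end{lemma}
\begin{IEEEproof}
We show that at the start $\sigma$ of each phase,
\begin{equation}\label{inv}
j\le i\quad\text{and}\quad G_i(\sigma)\le M+2k\rho,\qquad\text{where }k=i-j+1 .
\end{equation}
Lemma \ref{cert} gives this for the first phase. Every block completed by time $T$ contains a time $t$ with $Q^i(t)\le b$, and hence with $U(t)\le G_i(t)+\rho$.

If $k=1$, then \eqref{g1} gives $m\le M+4\rho$ in every such block, so the anchor does not move. Let $k\ge2$, and suppose that the phase ends at $\sigma'\le T$ with new mark $M'$. By \eqref{g3}, $M'-M\le\max\{2k,8\}\rho+(k+1)\rho$. The anchor thus advances by
\[
d\le\big\lfloor\max\{3k+1,\,k+9\}/8\big\rfloor\le k/2 .
\]
(For $k=2$ the floor equals one, and for $k\ge3$ the maximum is at most $4k$.) The new rank is $k'=k-d\ge k/2\ge1$. Since $M\le M'-8d\rho$, inequality \eqref{g4} yields
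\[
G_i(\sigma')\le\max\{M+2(k'+d)\rho,\ M'+k\rho\}\le M'+2k'\rho .
\]
This is \eqref{inv} for the next phase.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
An epoch that starts at time $\tau$ has $H\le\tau+1$. It contains at most $H$ anchored runs and at most one Exp3.P run. The conditional probability that one of them is invalid is at most $3NH^2e^{-\Lambda}\le\delta/(2(\tau+1)^2)$. At most one epoch starts at each time. Summing over $\tau\ge0$ shows that all runs are valid with probability at least $1-\delta$. We work on this event and fix $T$, $i$ and $b$.

For an epoch that starts before time $T$, we have $\Lambda\le\Lambda_T$. Put $\bar\rho=\sqrt{H\Lambda/N}$. Let $\rho^\star$ be the smallest number $48\Lambda\cdot2^r$, $r\ge0$, for which $\rho^\star\ge b$ and line 5 gives $\ell>L$. As $14^4>2^{15}$,
\[
\rho^\star\le2\max\big\{48\Lambda,\ b,\ \min\{2L,\ 14\Lambda(LH/N)^{1/4}\}\big\}.
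\]
If $\rho^\star\le\bar\rho$, then by Lemma \ref{stop} the epoch does not get past the stage $\rho^\star$ by time $T$, so it adds at most $44N\rho^\star$ to $C$. Otherwise it adds at most $44N\bar\rho+6N\bar\rho$. In both cases it adds at most $50N\min\{\rho^\star,\bar\rho\}$.

Let $t\le T$ satisfy $Q^\pi(t)>0$. The epochs of the current busy period up to slot $t$ have distinct lengths $H=1,2,4,\dots$, each at most $P$. There are at most $1+\log_2P\le\Lambda_T$ of them, and they satisfy $\sum H^{1/2}\le4P^{1/2}$ and $\sum H^{1/4}\le7P^{1/4}$. Hence $C\le200\sqrt{NP\Lambda_T}$, and also
\[
C\le100\Lambda_TN(48\Lambda_T+b)+\min\big\{200\Lambda_TNL,\ 9800\Lambda_T(N^3LP)^{1/4}\big\}.
\]
Lemma \ref{cert} completes the proof.
\end{IEEEproof}

\paragraph*{Lower Bound} Let $\mathcal R(b,L)=\inf_\pi\sup\E R^\pi_Q(T)$, where the supremum is over fixed sequences of arrivals and rates with $\min_iL_i(b)\le L$. The policy may know $N$, $T$, $b$ and $L$. The next theorem is proved in the Appendix.

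\begin{theorem}\label{lower}
Let $T\ge N\ge2$, $b\ge0$ and $L\in\{0,\dots,T\}$. There is a universal constant $c>0$ such that:
\begin{itemize}
\item[(a)] $\mathcal R(b,L)\ge c\min\{L,\sqrt N(LT)^{1/4}\}$, even if the policy is promised that $L_1(0)\le L$.
\item[(b)] $\mathcal R(b,L)\ge c\min\{\sqrt{NT},\ N(1+b+\sqrt L)/\ln T\}$.
\item[(c)] Every policy that ignores the arrivals and the queue has expected regret at least $\sqrt{NT}/16$ on some instance with $\min_iL_i(0)=0$.
\end{itemize}
\end{theorem}

Theorem \ref{main} with $\delta=1/T$ and $P\le T$ bounds the expected regret. Thus, for every fixed $N$,
\[
\mathcal R(b,L)=\tilde\Theta\Big(\min\big\{\sqrt T,\ 1+b+\min\{L,(LT)^{1/4}\}\big\}\Big).
\]
The bounds also match in $N$, up to logarithms, when $L\le b$ or $T\le NL$. At $T=NL$ we have $(N^3LT)^{1/4}=N\sqrt L$, so part (b) shows that $N^{3/4}$ cannot be replaced by a smaller power of $N$ in Theorem \ref{main}. We do not determine the exact dependence on $N$ for all $T>NL$.

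\section{An Anchored Algorithm for Adversarial Bandits}\label{mab}
With full information, one can have almost no regret against one expert and still compete with another on every short window \cite{kapralov,daniely}. With bandit feedback, favouring one arm is costly, since the other arms must be probed \cite{pareto}. Informally, probing a channel with probability $p$ detects an advantage of $\sqrt{\ell/p}$ within a window. If the probing slows down once the channel falls behind, its net cost over $n$ slots is about $\sqrt{pn}$. The two terms balance at $(\ell n)^{1/4}$.

Algorithm \ref{alg2} keeps two accounts for each competing channel. The account $V_i$ decides how much the channel is exploited. Its update is the Prod rule with a constant weight on the anchor \cite{evendar,sani}, with several learning rates \cite{gaillard} and a fixed-share term \cite{herbster}. We add a fee $\phi$ that pays for the error in estimating the anchor's rate. The account $W_i$ pays for the probes, which become rarer as it runs down. This rule draws on the polynomially decaying probabilities of INF \cite{audibert} and on the optimistic bias of Exp3.P \cite{auer}.

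The inputs are an anchor $j$, positive integers $H$ and $\ell$, numbers $\Lambda\ge\ln(6NH^2)$ and $\rho\ge48\Lambda$, and a tolerance $\rho_i>0$ and a budget $B_i>0$ for each $i\ne j$. Put $\K=\{i\ne j:\rho_i<2\ell\}$ and, for $i\in\K$,
\[
\alpha=\frac1{2NH},\quad\phi=\frac{4\Lambda}{\rho},\quad\eta_i=\frac{8\Lambda}{\rho_i},\quad p_i=\frac{512\,\ell\Lambda}{\rho_i^2},\quad\beta_i=\frac{20\Lambda p_i}{B_i}.
\]

\begin{algorithm}[h]
\caption{\textsc{An Anchored MAB Algorithm}}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $V_i\gets\alpha$ and $W_i\gets2B_i$ for $i\in\K$
\For{$t=1,\dots,H$}
 \State $Z\gets\sum_{i\in\K}\eta_iV_i$, \ $w_j\gets1/(1+Z)$, \ and $w_i\gets\eta_iV_i/(1+Z)$ for $i\in\K$
 \State $x_j\gets0$, \ $x_i\gets p_iW_i^2/(W_i^2+B_i^2)$ for $i\in\K$, \ and $X\gets\sum_{i\in\K}x_i$
 \State Draw $J_t$ from the distribution $q_i=x_i+(1-X)w_i$ on $\K\cup\{j\}$
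 \State For $i\in\K\cup\{j\}$, set $\hat S_i\gets S_i(t)\mathbf 1(J_t=i)/q_i$ and $y_i\gets\hat S_i-\bar S$, where $\bar S=\sum_iw_i\hat S_i$
 \State For $i\in\K$, set $V_i\gets V_i\big(1+\eta_i(y_i-\phi)\big)+\alpha$ and $W_i\gets W_i+x_iy_i+\beta_i$
 \State Report $Y(t)=\bar S+\phi X$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Remark (Computational Complexity)} Algorithms \ref{alg1} and \ref{alg2} use $O(N)$ arithmetic operations per slot.

\begin{theorem}\label{anchor}
Suppose that
\begin{equation}\label{cond}
B_i\le\rho\le\rho_i\ \text{ and }\ B_i\rho_i\ge2^{10}\ell\Lambda\quad\text{for all }i\in\K,\qquad\text{and}\qquad\sum_{i\in\K}p_i\le\frac1{80}.
\end{equation}
Against any adaptive adversary, with probability at least $1-2NHe^{-\Lambda}$, Algorithm \ref{alg2} satisfies the following for all $0\le s\le t\le H$:
\begin{itemize}
\item[(i)] $\sum_{(0,t]}(Y-S_J)\le\sum_{i\in\K}(2B_i+24\Lambda p_it/B_i)$;
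\item[(ii)] $\sum_{(0,t]}(S_j-Y)\le\rho$;
\item[(iii)] if $i\ne j$ and $t-s\le2\ell$, then $\sum_{(s,t]}(S_i-Y)\le\rho_i$ or $\sum_{(0,t]}(S_i-Y)\le0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $\E_t$ denote expectation given the past and the adversary's choices for slot $t$. We use the bound $e^v\le1+v+v^2$ for $v\le1$. We also use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

Since $X\le1/80$, we have $q_i\ge w_i/2$. Hence $0\le\bar S\le2$ and $y_i\ge-2$. For $i\in\K$, we have $\E_t\hat S_i=S_i$ and $\E_t\hat S_i^2\le1/x_i$. Also $\phi\le1/12$ and $\eta_i\le1/6$, so $\eta_i(y_i-\phi)\ge-1/2$, and $V_i\ge\alpha$ at all times.

By \eqref{cond} and $\rho_i<2\ell$, we have $B_i\ge2p_i\rho_i>512\Lambda$, and so $\beta_i\le p_i$. If $W_i>0$, then $x_i\le p_iW_i/(2B_i)\le W_i/4$. Thus $W_i$ loses at most half of its value in a slot, and it stays positive.

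\emph{Step 1: the cost of probing.} We have the identity $S_J=\sum_iq_i\hat S_i=\bar S+\sum_{i\in\K}x_iy_i$. It gives
\[
\sum_{(0,t]}(Y-S_J)=\phi\sum_{(0,t]}X+\sum_{i\in\K}\big(2B_i-W_i(t)+\beta_it\big).
\]
Part (i) follows from $W_i(t)>0$ and $\phi x_i\le4\Lambda p_i/B_i$.

\emph{Step 2: the anchor.} Since $\sum_iw_iy_i=0$, we have $\sum_{i\in\K}\eta_iV_iy_i=-y_j$. Summing the updates of the accounts $V_i$ gives
\begin{equation}\label{wealth}
\sum_{i\in\K}V_i(t)+\sum_{(0,t]}(y_j+\phi Z)=|\K|\alpha(t+1)\le1 .
\end{equation}
The error $\xi=S_j-\hat S_j$ satisfies $\xi\le1$, $\E_t\xi=0$ and
\[
\E_t\xi^2\le\frac1{q_j}-1=\frac{Z+X}{1-X}\le2(Z+X).
\]
With $\lambda=\phi/2$, this yields $\E_te^{\lambda\xi}\le e^{\lambda\phi(Z+X)}$. By Ville's inequality, except with probability $e^{-\Lambda}$, we have $\sum_{(0,t]}(\xi-\phi(Z+X))\le\Lambda/\lambda=\rho/2$ for all $t$. Now
\[
S_j-Y=\big(\xi-\phi(Z+X)\big)+\big(y_j+\phi Z\big),
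\]
so \eqref{wealth} bounds the sum in (ii) by $\rho/2+1\le\rho$.

\emph{Step 3: windows with enough probing.} Fix $i\in\K$, and drop the index $i$ from $V,W,x,y,\eta,p,B,\beta$. Put
\[
v=\eta(S_i-\bar S-\phi),\qquad\zeta=\eta(S_i-\hat S_i),\qquad z=v-\zeta=\eta(y-\phi).
\]
Then $|v|\le3\eta\le1/2$, $z\ge-1/2$, $\E_t\zeta=0$ and $\E_t\zeta^2\le\eta^2/x$. Therefore
\[
\frac{e^v}{1+z}\le\frac{1+v+v^2}{1+z}=1+\zeta+\frac{v^2-v\zeta+\zeta^2}{1+z}\le1+\zeta+3(v^2+\zeta^2).
\]
As $x\le1/80$, the conditional mean of the right side is at most $1+4\eta^2/x$. Apply Ville's inequality from each starting time $s<H$. Except with probability $He^{-\Lambda}$, for all $s\le t$,
\[
\sum_{(s,t]}\big(v-\ln(1+z)-4\eta^2/x\big)\le\Lambda .
\]
By \eqref{wealth}, $V\le1+2H$. Hence $\sum_{(s,t]}\ln(1+z)\le\ln(V(t)/V(s))\le\ln(6NH^2)\le\Lambda$.

Suppose that $t-s\le2\ell$ and that $W(s),\dots,W(t-1)\ge B$. Then $x\ge p/2$ in every slot of $(s,t]$, and so
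\begin{equation}\label{local}
\sum_{(s,t]}(S_i-\bar S)\le\frac{2\Lambda}\eta+\frac{16\ell\eta}p+2\ell\phi\le\frac34\rho_i .
\end{equation}
Here the first two terms each equal $\rho_i/4$. The third is at most $\rho_i/4$ because $\rho\rho_i\ge B\rho_i\ge2^{10}\ell\Lambda$.

\emph{Step 4: a low account means that the channel is behind.} We first note that $x\ge\beta/8$ at all times. This holds initially, since $x=4p/5$. If $x\le\beta/2$, then $W$ does not decrease in that slot. Otherwise $W$ at worst halves, so $x$ falls by a factor of at most four.

The increment of $W$ is $xu$, where $u=y+\beta/x\in[-2,\hat S_i+8]$. Thus $\E_tu^2\le1/x+80\le2/x$. Define the increasing function $g(W)=(W-B^2/W)/p$, which has $g'(W)=1/x$. Direct computation gives
\[
\Gamma:=g(W+xu)-g(W)=\frac{xu}p\Big(1+\frac{B^2}{W(W+xu)}\Big)=u-\frac{B^2x^2u^2}{pW^2(W+xu)} .
\]
Recall that $W+xu\ge W/2$. The first expression shows that $\Gamma$ has the sign of $u$ and that $|\Gamma|\le2|u|$. The second shows that
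\[
\Gamma\ge u-\frac{2pB^2W}{(W^2+B^2)^2}\,u^2\ge u-\frac pB\,u^2 .
\]
It follows that $D=S_i-\bar S-\Gamma$ satisfies
\[
D\le5,\qquad\E_tD\le\frac{2p/B-\beta}x,\qquad\E_tD^2\le8+8\E_tu^2\le\frac{17}x .
\]
Let $\theta=\Lambda p/B=\beta/20\le1/5$. Then $\E_te^{\theta D}\le1+(\theta/x)(2\theta-20\theta+17\theta)\le1$. Except with probability $e^{-\Lambda}$, we thus have $\sum_{(0,t]}D\le\Lambda/\theta=B/p$ for all $t$. The sum of the terms $\Gamma$ telescopes. Since $g(2B)=3B/(2p)$ and $g(B)=0$, we conclude that
\begin{equation}\label{behind}
W(t)<B\quad\Longrightarrow\quad\sum_{(0,t]}(S_i-\bar S)\le-\frac B{2p}\le-\rho_i .
\end{equation}

\emph{Step 5: proof of (iii).} Recall that $Y\ge\bar S\ge0$. If $i\notin\K$, then $\sum_{(s,t]}(S_i-Y)\le2\ell\le\rho_i$. Let $i\in\K$. If $W(s),\dots,W(t-1)\ge B$, then \eqref{local} gives the first alternative. Otherwise, let $\tau\in[s,t-1]$ be the last time with $W(\tau)<B$. Use \eqref{behind} on $(0,\tau]$, the bound $S_i\le1$ in slot $\tau+1$, and \eqref{local} on $(\tau+1,t]$. This gives $\sum_{(0,t]}(S_i-Y)\le-\rho_i+1+3\rho_i/4\le0$.

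The total failure probability is at most $\big(1+(N-1)(H+1)\big)e^{-\Lambda}\le2NHe^{-\Lambda}$.
\end{IEEEproof}

\begin{corollary}\label{inst}
In Algorithm \ref{alg1}, let the anchored learner be Algorithm \ref{alg2} with $\rho_i=k\rho$ and $B_i=\rho/(k\Lambda)$ for the channel $i$ of rank $k$. Given the past at its start, each run is valid with probability at least $1-2NHe^{-\Lambda}$.
\end{corollary}
\begin{IEEEproof}
An epoch that starts at time $\tau$ has $H\le\tau+1$, so $\Lambda\ge\ln(6NH^2)>2$. A run that stops early can be padded with zero rates. Parts (ii) and (iii) of Theorem \ref{anchor} are (A2) and (A3). It remains to check \eqref{cond} and (A1), which is trivial if $\K$ is empty.

If $\K$ is nonempty, then $\ell>\rho$. Together with $\rho^2\le H\Lambda/N$, this gives
\[
\ell\le\frac{N\rho^4}{2^{14}\Lambda^4H}\le\frac{\rho^2}{2^{14}\Lambda^3}.
\]
Hence $B_i\rho_i=\rho^2/\Lambda\ge2^{10}\ell\Lambda$ and $\sum p_i\le512\ell\Lambda/\rho^2\le1/(32\Lambda^2)\le1/80$, which proves \eqref{cond}. Since $\sum_{k=2}^N1/k\le\Lambda$, we also have $\sum2B_i\le2\rho$ and $\sum24\Lambda p_i/B_i\le12288\,\ell\Lambda^4/\rho^3\le N\rho/H$. So (i) implies (A1).
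\end{IEEEproof}

The same learner matches Theorem \ref{lower}(a) in all three parameters when the anchor is given.

\begin{corollary}\label{known}
Suppose that the policy is given $T$, a channel $j$, and an integer $1\le L\le T$ such that $L_j(0)\le L$. Put $\Lambda=\ln(6NT^2/\delta)$ and $\rho=256\sqrt{N\Lambda}\,(LT)^{1/4}$. Then it can ensure $R_Q^\pi(T)\le5\min\{L,\rho\}$ with probability at least $1-\delta$.
\end{corollary}
\begin{IEEEproof}
If $\rho\ge L$, always use channel $j$. At any time the queue was empty at most $L$ slots earlier, so the regret is at most $L$.

Otherwise, run Algorithm \ref{alg2} with $H=T$, $\ell=L$, $\rho_i=\rho$ and $B_i=\rho/N$, and restart it whenever the queue is empty. The inequality $\rho^2\ge2^{16}N\Lambda L$ gives \eqref{cond} and, as $L>\rho$, also $\rho\ge48\Lambda$. The bound in (i) is at most $2\rho+12288N^2\Lambda^2LT/\rho^3\le3\rho$. With probability at least $1-\delta$, all of the at most $T$ runs satisfy (i)--(iii).

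For a run started at time $\sigma$, put $U(t)=\sum_{(\sigma,t]}(A-Y)$ and $G_i=U-Q^i$, so that $G_i(\sigma)\le0$. By (ii), $G_j\le\rho$. Given $t$, choose $s\in[\max\{\sigma,t-L\},t]$ with $s=\sigma$ or $Q^j(s)=0$. Then $U(s)\le\rho$, and (iii) gives $G_i(t)\le2\rho$, as in \eqref{g2}. By (i), $Q^\pi(t)-Q^i(t)\le5\rho$ while the queue is nonempty.
\end{IEEEproof}

\section{Conclusion}
We gave a scheduler whose queue length regret adapts to the backlog and the busy periods of the best channel, and which keeps the square-root guarantee on every instance. For a fixed number of channels, its rate is optimal up to logarithms. We have not optimized the constants, which are large. It remains open to find the exact dependence on $N$ when $T>NL$ and the good channel is unknown. For $b=0$ and $NL\le T\le L^3/N^2$, our upper and lower bounds differ by a factor $\tilde O(N^{1/4})$.

\section{Appendix}
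We prove Theorem \ref{lower}. Consider two bandit environments with independent rates and the same deterministic arrivals. By the chain rule, the relative entropy between the observed histories is the expected sum, under the first environment, of the relative entropies of the observed rates (cf.\ \cite[Lemma 15.1]{book}). For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le\frac{16}3(p-q)^2$ when $q\in[\frac12,\frac34]$. Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

\begin{IEEEproof}[Proof of Theorem \ref{lower}(a)]
Assume $L\ge1$, and put $r=\min\{L,\sqrt N(LT)^{1/4}\}/2500$. Let one unit arrive in slot 1 and nothing later. In slot 1, give a uniformly random channel rate one and the others rate zero. Afterwards, let all rates be one. Then $L_1(0)\le1$, and the expected regret is at least $1/2$. So we may assume $r>1/2$. Suppose, for a contradiction, that a policy has expected regret at most $r$ on all instances with $L_1(0)\le L$.

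Set
\[
h=\lfloor L/2\rfloor\ge\frac L3,\qquad F=\Big\lfloor\frac T{2h}\Big\rfloor\ge\frac T{2L},\qquad\Delta=\min\Big\{\frac14,\frac{N-1}{400r}\Big\},\qquad\gamma=\frac{208r}h\le\frac{624r}L\le\frac14 .
\]
Form $F$ frames of $2h$ slots. One unit arrives in each slot of the first half of each frame, and nothing arrives otherwise. Let $S_1\equiv1/2$. Then $Q^1$ vanishes at the end of each frame, so $L_1(0)\le L$ whatever the other rates are.

Under $\Pb_0$, all other rates are independent Bernoulli variables with mean $1/2-\Delta$. Let $n_i$ count the uses of channel $i$ in the $F$ frames. At time $2hF$, the regret bound gives $\Delta\sum_{i\ge2}\E_0n_i\le r$. Choose $i\ge2$ with $\E_0n_i\le r/(\Delta(N-1))$. Then choose a frame, starting at time $t_0$, such that the number $n'$ of uses of $i$ in $(t_0,t_0+h]$ satisfies
\[
\mu:=\E_0n'\le\frac r{\Delta(N-1)F}.
\]
Define $\Pb_1$ by changing the mean of channel $i$ to $1/2+\Delta$ on $(0,t_0]$ and to $1/2+\gamma$ on $(t_0,t_0+h]$. Then
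\[
\mathrm{KL}(\Pb_0,\Pb_1)\le22\Delta^2\E_0n_i+11\gamma^2\mu\le\frac{22}{400}+11\gamma^2\mu .
\]
If $\Delta=1/4$, then $\mu\le1/25$. Otherwise $\mu\le3200r^2L/(N^2T)$, so that $11\gamma^2\mu\le11\cdot624^2\cdot3200/2500^4<1/100$. In both cases $\mathrm{KL}\le1/2$. In both cases also $\mu\le h/4$, using $r^2\le NT/2500^2$. Pinsker's inequality now gives $\E_1n'\le3h/4$.

The arrivals in any interval $(s,t_0]$ total at most $(t_0-s)/2$. Unrolling the queue recursion gives $Q^i(t_0)\le\max_{0\le s\le t_0}\sum_{(s,t_0]}(1/2-S_i)$. Under $\Pb_1$, this is the maximum of a random walk with steps $\pm1/2$ that moves up with probability $1/2-\Delta$. The walk reaches $k/2$ with probability at most $\big(\frac{1-2\Delta}{1+2\Delta}\big)^k$. Hence $\E_1Q^i(t_0)\le1/(8\Delta)\le50r$.

On $(t_0,t_0+h]$ the arrivals equal one, so both queues evolve without truncation at zero. In these slots, every channel other than $i$ has mean at most $1/2$. Therefore
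\[
\E_1\big[Q^\pi(t_0+h)-Q^i(t_0+h)\big]\ge\gamma(h-\E_1n')-50r\ge2r,
\]
which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}(b)]
We adapt the classical construction of \cite{auer}; compare the $\Omega(N/\epsilon)$ bound of \cite{freund} for i.i.d.\ queues with spare capacity $\epsilon$. First let $A\equiv1$, and give a uniformly random channel rate one and all others rate zero. Finding that channel wastes at least $(N-1)/2$ slots on average. So $\mathcal R:=\mathcal R(b,L)\ge N/4\ge1/2$.

Put $d=\max\{1,b,\sqrt L\}$ and $\Delta=\max\{\sqrt{N/T},\,3\ln T/d\}$. It suffices to prove $\mathcal R=\Omega(N/\Delta)$. By the previous paragraph, we may assume $\Delta\le1/6$, which forces $d>1$.

Let $\kappa=8\Delta$ and $a=3\ln T/\kappa$. Take $A(1)=a+1/2$, and $A(t)=1/2$ for $t>1$. Under $\Pb_0$, all rates are independent Bernoulli variables with mean $1/2-3\Delta$. Under $\Pb_i$, channel $i$ has mean $1/2+\Delta$ instead. Writing $\Sigma(s,t)=\sum_{(s,t]}(1/2-S_i)$, we have
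\[
Q^i(t)=\max\Big\{a+\Sigma(0,t),\ \max_{1\le s\le t}\Sigma(s,t)\Big\}.
\]
Hoeffding's lemma gives $\E_ie^{\kappa\Sigma(s,t)}\le1$. Hence $\E_ie^{\kappa(Q^i(t)-a)}\le1+T^{-2}$. It follows that $\E_iQ^i(t)\le a+1$ and $\Pb_i(\max_tQ^i(t)>2a)\le2T^{-2}$.

We claim that $\Pb_i(L_i(b)>L)\le2T^{-2}$. If $d=b$, this follows from $2a\le b$. If $d=\sqrt L$, then $\Delta^2L\ge9\ln^2T$ and $a\le\Delta L/2$. A busy period longer than $L$ requires $a+\Sigma(s,s+L)>0$ for some $s$. By Hoeffding's inequality, this has probability at most $Te^{-\Delta^2L/2}\le T^{-2}$. Thus instances outside the class contribute at most $2/T\le1$ to the expected regret.

Let $t_1=\lfloor N/(3000\Delta^2)\rfloor\le T$, and suppose that $t_1\ge1$. Let $n_i$ count the uses of $i$ up to time $t_1$, and choose $i$ with $\E_0n_i\le t_1/N$. For the histories up to $t_1$, we have $\mathrm{KL}(\Pb_0,\Pb_i)\le86\Delta^2t_1/N\le1/32$. Hence $\E_in_i\le5t_1/8$, and
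\[
\E_iQ^\pi(t_1)\ge a+\Delta(3t_1-4\E_in_i)\ge a+\Delta t_1/2 .
\]
Therefore $\mathcal R\ge\Delta t_1/2-2\ge N/(6000\Delta)-3$, which is also true if $t_1=0$. Since $\mathcal R\ge1/2$, we obtain $7\mathcal R\ge N/(6000\Delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}(c)]
Let $h=\lfloor\sqrt{NT}\rfloor$, and form $F=\lfloor T/h\rfloor\ge\frac12\sqrt{T/N}$ frames of length $h$. Take $A\equiv S_1\equiv1/2$ and let all other rates be zero, so that $Q^1\equiv0$. If the expected number of uses of channels other than $1$ is at least $F(N-1)/2$, then the expected regret is at least $F(N-1)/4\ge\sqrt{NT}/16$.

Otherwise, there are a channel $i\ge2$ and a frame in which $i$ is unused with probability at least $1/2$. Change the instance so that $A=S_i=1$ in that frame and $A=0$ elsewhere. Then $Q^i\equiv0$. The policy sees the same rates as before until it uses $i$ in that frame. With probability at least $1/2$ it never does, and its queue reaches $h/2$. The expected regret is thus at least $h/4\ge\sqrt{NT}/8$.
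\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{krishnasamy} S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai, ``Regret of queueing bandits,'' in \emph{NeurIPS}, 2016.
\bibitem{stahlbuhk} T. Stahlbuhk, B. Shrader, and E. Modiano, ``Learning algorithms for minimizing queue length regret,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{freund} D. Freund, T. Lykouris, and W. Weng, ``The transient cost of learning in queueing systems,'' arXiv:2308.07817, 2023.
\bibitem{liang} Q. Liang and E. Modiano, ``Minimizing queue length regret under adversarial network models,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2018.
\bibitem{huang} J. Huang, L. Golubchik, and L. Huang, ``Queue scheduling with adversarial bandit learning,'' arXiv:2303.01745, 2023.
\bibitem{ks} G. Krishnakumar and A. Sinha, ``Minimizing queue length regret for arbitrarily varying channels,'' arXiv:2501.13551, 2025.
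\bibitem{lee} J. Lee and C. Kim, ``A parameter-free best-of-both-worlds policy for queueing bandits,'' arXiv:2611.02431, 2026.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{bubeck} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{kapralov} M. Kapralov and R. Panigrahy, ``Prediction strategies without loss,'' in \emph{NeurIPS}, 2011.
\bibitem{daniely} A. Daniely and Y. Mansour, ``Competitive ratio versus regret minimization: achieving the best of both worlds,'' arXiv:1904.03602, 2019.
\bibitem{pareto} T. Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{NeurIPS}, 2015.
\bibitem{evendar} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, ``Regret to the best vs.\ regret to the average,'' \emph{Mach. Learn.}, 2008.
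\bibitem{sani} A. Sani, G. Neu, and A. Lazaric, ``Exploiting easy data in online optimization,'' in \emph{NeurIPS}, 2014.
\bibitem{gaillard} P. Gaillard, G. Stoltz, and T. van Erven, ``A second-order bound with excess losses,'' in \emph{COLT}, 2014.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, 1998.
\bibitem{audibert} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{book} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}
\end{document}
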